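# Sharp convergence rates for the continued Odir method

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The continued Odir method COdir$(m,k)$ of Chronopoulos and Kincaid minimizes the residual over the Krylov blocks of the current cycle and of the $k/m$ preceding cycles. We determine how much the retained blocks help, in exact arithmetic and for $k$ a multiple of $m$.

Suppose that a polynomial $B$ in the matrix, of degree at most $m$ and without constant term, is definite. Let $\kappa$ be the ratio of the numerical radius of $B$ to the least eigenvalue of its symmetric part. One retained block lowers the worst-case number of cycles per digit from order $\kappa^2$ to order $\kappa$. If the field of values of $B$ also lies in a sector of half-angle $(1-\gamma)\pi/2$, and $\nu=k/m+2\geq3$, the worst case over all starting blocks has the exact order $\kappa\nu^{-\gamma}+\kappa^{2/(2+\gamma)}$.

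For symmetric positive definite matrices we find the exact worst-case factor when the condition number is large relative to the storage, and its limit as $k\to\infty$. For fixed $m$, no value of $k$ brings the cost below a constant times the $2/3$ power of the condition number.

These lower bounds use non-zero starting blocks. From the standard start, the symmetric rate is attained within a factor of four, for fixed storage and large condition number. The slow symmetric rates also occur over arbitrarily long stretches of a standard run, after an arbitrarily small non-symmetric perturbation of the matrix.

KEY WORDS: iterative methods; continued Odir method; truncation; non-symmetric indefinite systems; field of values; convergence factor

## 1. INTRODUCTION

Let

$$Ax=f \tag{1}$$

be a linear system with a real non-singular matrix. A real matrix $B$ is *definite* if its symmetric part is positive definite. Its *field of values* is $F(B)=\{v^*Bv: v\text{ complex},\ \|v\|=1\}$, and its *numerical radius* is $w(B)=\max_{\lambda\in F(B)}|\lambda|\leq\|B\|$.

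Minimal residual methods for (1) differ in what they retain.

(i) The *full* methods, Odir and GMRES [2, 3], keep every direction.

(ii) The *restarted* method Odir$(m)$ discards all directions after each cycle of $m$ steps.

(iii) The *continued* method COdir$(m,k)$ of Chronopoulos and Kincaid [1] carries $k$ Krylov vectors into the next cycle. It needs half the storage of the usual truncated Odir method. Related schemes were proposed by Grcar [4].

We take $k$ to be a multiple of $m$, put $\nu=k/m+2$, and write $r_l$ for the residual after $l$ cycles. Then $r_{l+1}$ is the shortest vector in $r_l+\mathcal S_l$, where

$$\mathcal S_l=\sum_{i=0}^{\nu-2}\operatorname{span}\{Ar_{l-i},\ldots,A^mr_{l-i}\} \tag{2}$$

This describes Algorithm 2 of Reference [1]: its correction lies in $\mathcal S_l$, and its new residual is orthogonal to $\mathcal S_l$ by Theorem 4.1(ii) there. A *start* is a choice of $r_0,r_{-1},\ldots,r_{2-\nu}$. The *standard start* has $r_l=0$ for $l<0$. Other starts arise when blocks are kept after a change of the right-hand side.

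When $B=A^m$ is definite and $d$ is the least eigenvalue of its symmetric part, the bounds of Reference [1] have the form

$$\|r_{l+1}\|^2\leq(1-d^2/\|B\|^2)\,\|r_l\|^2 \tag{3}$$

Like the earlier bounds for truncated methods [5, 6], they are inherited from the restarted method and do not involve $k$. They leave open whether continuing is any faster than restarting.

We answer this question. With $\kappa=w(B)/d$, one retained block gives the factor $1-1/(2\kappa)$ per cycle. For $m=1$ this has the same order as the field of values bound for full GMRES [7]. For a sector of half-angle $(1-\gamma)\pi/2$ and $\nu\geq3$, the worst-case number of cycles per digit, over all starts, has the order

$$\kappa\nu^{-\gamma}+\kappa^{2/(2+\gamma)} \tag{4}$$

By comparison, full GMRES needs order $\kappa^{1/(1+\gamma)}$ steps on normal matrices with spectrum in a fixed such sector [8]. The gain from storage therefore stops short of the full method. In the symmetric case the two exponents are $2/3$ and $1/2$, and we obtain exact constants. We also show that the equivalence with the full method stated in Corollary 4.1 of Reference [1] does not hold for the algorithm given there.

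Several of our tools have precedents. Polynomial multipliers for multistep recurrences appear in References [9, 10], and Drori and Taylor [11] bound subspace minimization through its orthogonality relations. The multiplier in Theorem 2.2 has the coefficients of Popov's method [12], which is known to need order $\|B\|/d$ steps when its step length is tuned [13]. The extragradient polynomial [14] gives that order for Odir$(2m)$. Our periodic runs extend the two-cycles studied by Forsythe [15]. Gradients that cycle through an orthonormal set are also used in Reference [16] to slow down subspace methods on strongly convex functions.

Norms are Euclidean and arithmetic is exact. A real polynomial $Q$ is *admissible* if $Q(0)=0$ and $\deg Q\leq m$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Section 2 proves the upper bounds and Section 3 constructs slow runs. Section 4 combines them, Section 5 treats the standard start, and Section 6 lists what remains open.

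## 2. RESIDUAL ERROR BOUNDS

In this section $B=Q(A)$ with $Q$ admissible, and the start is arbitrary. The matrix $A$ itself may be indefinite. From (2),

$$(r_{l+1},r_l)=\|r_{l+1}\|^2,\qquad (r_a,Br_b)=0\quad(b\geq0,\ 0<a-b<\nu) \tag{5}$$

We use nothing else, so the bounds remain valid if further directions are added to $\mathcal S_l$.

**Theorem 2.1.** *Let $q$ be a real polynomial with $q(0)=0$ and $\deg q\leq\nu-1$. Assume that*

$$\cos\theta-\operatorname{Re}\big(\lambda q(e^{\mathrm i\theta})\big)\leq\rho\qquad(\theta\in\mathbb R,\ \lambda\in F(B)) \tag{6}$$

*Then*

$$\|r_{l+L}\|\leq2\rho^L\|r_l\|\qquad(l\geq0,\ L\geq1) \tag{7}$$

*Proof*

We may assume that $r_{l+L}\neq0$. Put $u_a=r_{l+a}/\|r_{l+a}\|$ for $0\leq a\leq L$. By (5), the number $\rho_a=(u_a,u_{a+1})$ equals $\|r_{l+a+1}\|/\|r_{l+a}\|$. Let $c_0=c_L=2^{-1/2}$, let the other $c_a$ equal 1, and define

$$v(\theta)=\sum_{a=0}^Lc_au_ae^{\mathrm ia\theta}$$

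Condition (6) gives, for every $\theta$,

$$\cos\theta\;v^*v-\operatorname{Re}\big(q(e^{\mathrm i\theta})\,v^*Bv\big)\leq\rho\,v^*v$$

The mean of $e^{\mathrm is\theta}v^*Bv$ over $\theta$ is $\sum_{a-b=s}c_ac_b(u_a,Bu_b)$. By (5) it vanishes for $1\leq s\leq\nu-1$. Taking means therefore yields

$$\sum_{a=0}^{L-1}c_ac_{a+1}\rho_a\leq\rho\sum_{a=0}^Lc_a^2=\rho L$$

The product of the $L$ terms on the left is $\|r_{l+L}\|/(2\|r_l\|)$. The inequality of the arithmetic and geometric means now gives (7). ∎

**Theorem 2.2.** *Let $k\geq m$, let $B$ be definite, and let $d$ be the least eigenvalue of its symmetric part. Then (7) holds with*

$$\rho=1-\frac{d}{2w(B)}\leq1-\frac d{2\|B\|}$$

*Proof*

Take $q(z)=[1-(1-z)^2]/(2w(B))$. Since $|1-e^{\mathrm i\theta}|^2=2(1-\cos\theta)$, every $\lambda\in F(B)$ satisfies

$$\operatorname{Re}\big(\lambda q(e^{\mathrm i\theta})\big)\geq \frac d{2w(B)}-(1-\cos\theta)$$

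This is (6). ∎

The choice $B=\pm A^s$, $s\leq m$, covers the matrices with a definite power considered in Reference [1]. The method does not need to know $Q$, $d$ or $w(B)$.

*Remark 1*

For $k=0$, take $q(z)=z$. Then Odir$(m)$ satisfies (7) with $\rho=w(I-B)$. After a suitable scaling of $B$ this is at most $(1-d^2/w(B)^2)^{1/2}$. Remark 2 shows that this factor is attained.

We next use more than one retained block. For $\kappa\geq1$ and $0\leq\varphi<\pi/2$, let

$$E(\kappa,\varphi)=\{\lambda:\operatorname{Re}\lambda\geq1/\kappa,\ |\lambda|\leq1,\ |\arg\lambda|\leq\varphi\},\qquad\gamma=1-2\varphi/\pi$$

This set is convex, and $\cos\varphi=\sin(\gamma\pi/2)\geq\gamma$. Bernoulli's inequality and $1+x\leq e^x$ give

$$t^\gamma\leq S_t:=\prod_{i=1}^{t-1}(1+\gamma/i)\leq e\,t^\gamma\qquad(t=1,2,\ldots) \tag{8}$$

**Theorem 2.3.** *Let $k\geq m$ and $F(B)\subset E(\kappa,\varphi)$. Put $M=\min(\nu,\lfloor\kappa^{1/(2+\gamma)}\rfloor)$. Then (7) holds with $\rho=1-M^\gamma/(17\kappa)$.*

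*Proof*

Write $(1-z)^{-\gamma}=\sum b_tz^t$. Then $b_0+\cdots+b_{t-1}=S_t$ and $tb_t=\gamma S_t$. Consider the Fejér mean

$$g(z)=\sum_{t=0}^{M-1}(1-t/M)b_tz^t$$

Let $\lambda\in E(\kappa,\varphi)$. In the unit disc $|\arg(1-z)^{-\gamma}|\leq\pi/2-\varphi$, so $\lambda(1-z)^{-\gamma}$ has non-negative real part. The Fejér kernel is non-negative, and hence $\operatorname{Re}(\lambda g(e^{\mathrm i\theta}))\geq0$ for all $\theta$.

By (8), $g(1)=(S_1+\cdots+S_M)/M\geq M^\gamma/2$. On the unit circle $|g'|\leq\gamma Mg(1)$. Also $|\lambda|\leq\operatorname{Re}\lambda/\gamma$. Therefore

$$\operatorname{Re}\big(\lambda g(e^{\mathrm i\theta})\big)\geq(1-M|\theta|)\,g(1)\operatorname{Re}\lambda\geq\frac{M^\gamma}{4\kappa}\qquad\Big(|\theta|\leq\frac1{2M}\Big)$$

The polynomial $q(z)=[g(z)-(1-z)^2]/4$ vanishes at 0 and has degree at most $\nu-1$. It satisfies

$$1-\cos\theta+\operatorname{Re}\big(\lambda q(e^{\mathrm i\theta})\big)\geq\sin^2(\theta/2)+\tfrac14\operatorname{Re}\big(\lambda g(e^{\mathrm i\theta})\big)$$

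For $|\theta|\leq1/(2M)$, the second term on the right is at least $M^\gamma/(16\kappa)$. For $1/(2M)\leq|\theta|\leq\pi$, the first is at least $1/(17M^2)\geq M^\gamma/(17\kappa)$. This proves (6). ∎

For symmetric $B$ the multiplier can be chosen more precisely. Given $K>1$, define $\theta_K\in(0,\pi/2)$ by

$$\tan\theta_K-\theta_K=\frac\pi{K-1} \tag{9}$$

**Theorem 2.4.** *Let $B$ be symmetric with eigenvalues in $[1/K,1]$.*

(a) *If $M$ is an integer with $2\leq M\leq\nu$ and $(M-1)(M-2)(M+3)\leq6K$, then (7) holds with $\rho=(K-1)/(K+M-1)$.*

(b) *If $\rho>\cos\theta_K$, then (7) holds for all $\nu$ above a threshold that depends only on $K$ and $\rho$.*

*Proof*

Put

$$h(\theta)=\cos\theta-\rho+(K-1)\max(\cos\theta-\rho,0)$$

Then $h(\theta)\geq(\cos\theta-\rho)/\lambda$ for $1/K\leq\lambda\leq1$. An even real trigonometric polynomial $P$ with mean zero equals $\operatorname{Re}q(e^{\mathrm i\theta})$ for a real polynomial $q$ of the same degree with $q(0)=0$. It therefore suffices to find such a $P\geq h$ of degree at most $\nu-1$.

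(a) The function

$$\Phi(\theta)=\frac1{M^2}\sum_{a,b=1}^M\cos(a-b)\theta$$

is non-negative and has mean $1/M$. Since $1-\cos s\theta\leq s^2(1-\cos\theta)$ for integers $s$,

$$1-\Phi(\theta)\leq\frac{M^2-1}6(1-\cos\theta)$$

The assumption on $K$ is equivalent to $(1-\rho)(M^2-1)\leq6$. Hence $(1-\rho)\Phi\geq\max(\cos\theta-\rho,0)$, and

$$P=\cos\theta-\rho+(K-1)(1-\rho)\Phi\geq h$$

The mean of $P$ is $-\rho+(K-1)(1-\rho)/M=0$.

(b) The mean of $h$ decreases strictly with $\rho$. At $\rho=\cos\theta_K$ it equals

$$-\cos\theta_K+\frac{K-1}\pi(\sin\theta_K-\theta_K\cos\theta_K)=0$$

For larger $\rho$ it is $-2\eta$ with $\eta>0$. Approximate $h$ within $\eta$ by an even trigonometric polynomial, and subtract from this polynomial its mean. The result is the required $P$. ∎

## 3. SLOWLY CONVERGENT RUNS

We first take $m=1$ and a matrix of order $\nu$. The search space is then a hyperplane, so each residual is the projection of its predecessor onto a line.

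**Proposition 1.** *For $0\leq t<\nu$, let $z_t$ be distinct points of the unit circle, let $\lambda_t\neq0$, and let $\mu_t>0$ with $\sum\mu_t=1$. Assume that the set of triples $(z_t,\lambda_t,\mu_t)$ is closed under complex conjugation, and that*

$$\sum_t\mu_t\lambda_tz_t^{-s}=0\quad(1\leq s\leq\nu-1),\qquad\rho:=\sum_t\mu_tz_t>0 \tag{10}$$

*Then, for a real normal matrix $B$ with eigenvalues $\lambda_t$, the method COdir$(1,\nu-2)$ has a run with $\|r_l\|=\rho^l$.*

*Proof*

Let $t\mapsto t'$ be the permutation induced by conjugation. The vectors $v\in\mathbb C^\nu$ with $v_{t'}=\bar v_t$ form a real Euclidean space of dimension $\nu$. On it, $B=\operatorname{diag}(\lambda_t)$ acts as a real normal matrix. For $l\geq2-\nu$, let $r_l$ have the components $\rho^l\mu_t^{1/2}z_t^l$.

The vectors $Br_l,\ldots,Br_{l+2-\nu}$ are independent, because the $z_t$ are distinct. By (10) they are orthogonal to $r_{l+1}$, so they span its orthogonal complement. Moreover $(r_{l+1},r_l)=\rho^{2l+2}=\|r_{l+1}\|^2$. Thus $r_l-r_{l+1}$ lies in that span, as required. ∎

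The next proposition transfers runs to any block length. Let $T_m$ be the Chebyshev polynomial. For $\kappa>1$ put

$$\xi=\frac{\kappa+1}{\kappa-1},\qquad K=\frac{T_m(\xi)+1}{T_m(\xi)-1},\qquad Q_m(x)=\frac{T_m(\xi)-T_m\big(\frac{\kappa+1-2x}{\kappa-1}\big)}{T_m(\xi)+1} \tag{11}$$

The polynomial $Q_m$ is admissible and maps $[1,\kappa]$ onto $[1/K,1]$. We have $K=\kappa$ for $m=1$, and $K\sim\kappa/m^2$ as $\kappa\to\infty$ with $m$ fixed.

**Proposition 2.** *In each of the following cases, every run of COdir$(1,\nu-2)$ for $B$ gives a run of COdir$(m,k)$ for a real matrix $A$, with the same residual norms. Standard starts give standard starts.*

(a) *$B$ is normal and definite. Then $A$ is normal and $A^m=I\otimes B$.*

(b) *$B$ is symmetric with eigenvalues in $(1/K,1)$, or is sufficiently close to such a matrix. Then $A$ depends continuously on $B$. If $B$ is symmetric, then $A$ is symmetric with eigenvalues in $(1,\kappa)$.*

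*Proof*

Let $Jv=e_1\otimes v$, where $e_1\in\mathbb R^m$. We shall find $A$, an admissible $Q$ and scalars $\beta_s$ such that

$$Q(A)J=JB,\qquad J^{\mathrm T}A^sJ=\beta_sB\quad(1\leq s\leq m) \tag{12}$$

If $v_l$ is a run for $B$, the first relation puts $Jv_l-Jv_{l+1}$ in the space (2) formed from the $Jv_{l-i}$. The second makes $Jv_{l+1}$ orthogonal to that space. So $Jv_l$ is the required run.

(a) Take $A=C\otimes B^{1/m}$ and $Q(x)=x^m$. Here $C$ is the cyclic shift of order $m$, and $B^{1/m}$ is the principal root.

(b) We use a polynomial change of variable, a device familiar from orthogonal polynomials [17]. For $1/K<y<1$, the equation $Q_m(x)=y$ has $m$ simple roots $x_i(y)\in(1,\kappa)$. They are analytic in $y$ and satisfy $\sum1/x_i=Q_m'(0)/y$. Hence the weights

$$\omega_i=\frac y{Q_m'(0)x_i}$$

are positive and sum to one. By Newton's identities, the power sums of the $x_i$ of order less than $m$ do not depend on $y$. It follows that $\sum\omega_ix_i^s=\beta_sy$ for $1\leq s\leq m$, with constants $\beta_s$.

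Let $H(y)$ be the Householder reflection that takes $e_1$ to $-(\omega_i^{1/2})_i$, and put $X(y)=H\operatorname{diag}(x_i)H$. This symmetric matrix is analytic in $y$, and

$$Q_m(X(y))=yI,\qquad e_1^{\mathrm T}X(y)^se_1=\beta_sy$$

Let $A$ have the blocks $X_{ab}(B)$, defined by the holomorphic functional calculus. Then (12) holds with $Q=Q_m$. For symmetric $B$, the matrix $A$ is orthogonally similar to the direct sum of the $X(y)$ over the eigenvalues $y$ of $B$. ∎

In both constructions the map $(v_1,\ldots,v_m)\mapsto\sum A^sJv_s$ is injective. In case (b) this is because $e_1$ is cyclic for the non-singular matrix $X(y)$. Independent search directions thus remain independent, and our examples do not rely on a breakdown.

*Remark 2*

Let $B$ be a plane rotation whose angle has cosine $1/\kappa$. Each step of Odir$(1)$ multiplies the residual norm by $(1-\kappa^{-2})^{1/2}$. By Proposition 2(a), equality can hold in (3) at every cycle of Odir$(m)$. The improvement in Theorem 2.2 is therefore due to the retained block.

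## 4. THE WORST-CASE RATE OF COdir$(m,k)$

For a class of matrices, let $\rho_*$ be the supremum of $\limsup\|r_l\|^{1/l}$ over all its members, of any order, and over all starts. When $\rho_*$ is close to one, the number of cycles per digit is proportional to $1/(1-\rho_*)$.

**Theorem 4.1.** *Let $k\geq m$, $0\leq\varphi<\pi/2$ and $\kappa\cos\varphi\geq1$. Consider the matrices $A$ such that $F(Q(A))\subset E(\kappa,\varphi)$ for some admissible $Q$. For this class,*

$$\frac1{1-\rho_*}\asymp\frac\kappa{\nu^\gamma}+\kappa^{2/(2+\gamma)}$$

*The same holds for the subclass of normal matrices with $F(A^m)\subset E(\kappa,\varphi)$.*

The condition $\kappa\cos\varphi\geq1$ excludes no set, since $E(\kappa,\varphi)$ is the same for all $\varphi\geq\arccos(1/\kappa)$.

*Proof*

Let $\nu_*=\kappa^{1/(2+\gamma)}$. The assertion is that $1-\rho_*\asymp\min(\nu,\nu_*)^\gamma/\kappa$. Theorem 2.3 gives the lower bound on $1-\rho_*$. For the upper bound we construct data for Proposition 1 and apply Proposition 2(a).

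*The nodes.* Put $c=(1-\gamma)/2=\varphi/\pi$ and $\alpha=\pi/(\nu-2c)$. Let $z_t=e^{\mathrm i\theta_t}$, where

$$\theta_0=0,\qquad\theta_t=2(t-c)\alpha\quad(1\leq t<\nu)$$

Then $\theta_t+\theta_{\nu-t}=2\pi$ for $t\geq1$. Define $a_t>0$ and $\varphi_t$ by

$$a_te^{\mathrm i\varphi_t}=\prod_{j\neq t}(1-z_j/z_t)^{-1}$$

The divided difference of $z^{\nu-1-s}$ at the $\nu$ nodes vanishes for $1\leq s\leq\nu-1$. That is,

$$\sum_ta_te^{\mathrm i\varphi_t}z_t^{-s}=0\qquad(1\leq s\leq\nu-1) \tag{13}$$

*The phases.* For $0<x<2\pi$ we have $1-e^{\mathrm ix}=2\sin(x/2)e^{\mathrm i(x-\pi)/2}$. Apply this with $x=\theta_j-\theta_t$ for $j>t$, and with $x=\theta_j-\theta_t+2\pi$ for $j<t$. Since $\sum\theta_j=(\nu-1)\pi$, we obtain $\varphi_t=\nu\theta_t/2-\pi t$. Thus

$$\varphi_0=0,\qquad\varphi_t=\varphi\,\frac{2t-\nu}{\nu-2c}\quad(t\geq1)$$

In particular $|\varphi_t|\leq\varphi$.

*The moduli.* The same factorization, together with $\sin(\nu-1-j)\alpha=\sin(j+\gamma)\alpha$, gives

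$$\frac{a_t}{a_1}=\frac{\sin(1-c)\alpha}{\sin(t-c)\alpha}\prod_{j=1}^{t-1}\frac{\sin(j+\gamma)\alpha}{\sin j\alpha}\qquad(t\geq1)$$

Let $1\leq t\leq\nu/2$. Then $(t-c)\alpha\leq\pi/2$, so the first factor is $\asymp1/t$. The function $\sin x/x$ decreases on $(0,\pi)$. Comparing $j+\gamma$ with $j$ and with $j+1$ shows that the product lies between $S_t\sin(t\alpha)/(t\alpha)$ and $S_t$. As $t\alpha\leq3\pi/4$, it follows from (8) that

$$a_{\nu-t}=a_t\asymp a_1t^{\gamma-1}\qquad(1\leq t\leq\nu/2) \tag{14}$$

Next, $a_0/a_1=\prod_{j=1}^{\nu-2}\sin j\alpha/\sin(j+1-c)\alpha$. Multiply this by the same product with $j$ replaced by $\nu-1-j$. The result is

$$\Big(\frac{a_0}{a_1}\Big)^2=\prod_{j=1}^{\nu-2}\frac{\sin j\alpha\,\sin(j+\gamma)\alpha}{\sin(j-c)\alpha\,\sin(j+1-c)\alpha}=\prod_{j=1}^{\nu-2}\frac{\cos\gamma\alpha-\cos(2j+\gamma)\alpha}{\cos\alpha-\cos(2j+\gamma)\alpha}\geq1 \tag{15}$$

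*The eigenvalues.* Fix an integer $u$ with $1\leq u\leq\nu/2$. Let $\lambda_t$ have argument $\varphi_t$ and modulus

$$|\lambda_t|=\begin{cases}1/\kappa,&t=0\\ 1/(\kappa\cos\varphi),&0<\min(t,\nu-t)<u\\ 1,&\text{otherwise}\end{cases}$$

All $\lambda_t$ lie in $E(\kappa,\varphi)$, and so does the field of values of a normal matrix with these eigenvalues. Put $\mu_t=a_t/(Z|\lambda_t|)$, where $Z$ makes the sum one. By (13), the orthogonality conditions in (10) hold. By (14), (15) and $\cos\varphi\geq\gamma$,

$$Z\gtrsim\kappa a_1\Big(1+\gamma\sum_{t=1}^{u-1}t^{\gamma-1}\Big)\geq\kappa a_1u^\gamma$$

For $t\leq\nu/2$ we have $1-\cos\theta_t\lesssim(t/\nu)^2$. Separating the indices with $\min(t,\nu-t)<u$ from the others gives

$$1-\rho=\sum_t\mu_t(1-\cos\theta_t)\lesssim\Big(\frac{u-1}\nu\Big)^2+\frac{a_1}Z\sum_{1\leq t\leq\nu/2}\frac{t^{\gamma+1}}{\nu^2}\lesssim\Big(\frac{u-1}\nu\Big)^2+\frac{(\nu/u)^\gamma}\kappa$$

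If $\nu\leq\nu_*$, take $u=1$. If $\nu>\nu_*\geq2$, take $u=\lfloor\nu/\nu_*\rfloor$, so that $\nu_*\leq\nu/u\leq2\nu_*$, and note that $\nu_*^{-2}=\nu_*^\gamma/\kappa$. In both cases $1-\rho\lesssim\min(\nu,\nu_*)^\gamma/\kappa$. We have $\rho_*\geq\rho$ by Propositions 1 and 2 if $\rho>0$, and trivially otherwise. Finally, if $\nu_*<2$, then $\kappa<8$ and the inequality $1-\rho_*\leq1$ suffices. ∎

**Theorem 4.2.** *Consider the symmetric matrices with eigenvalues in $[1,\kappa]$, where $\kappa>1$. Let $K$ be given by (11), and put $j=k/m\geq0$.*

(a) *If $j(j+1)(j+5)\leq6K$, then*

$$\rho_*=\frac{K-1}{K+j+1}$$

(b) *For every $k$ we have $\rho_*\geq\cos\theta_K$. For fixed $m$ and $\kappa$, the factor $\rho_*$ tends to $\cos\theta_K$ as $k\to\infty$.*

*Proof*

The upper bounds follow from Theorem 2.4 with $B=Q_m(A)$, taking $M=\nu=j+2$ in part (a).

For the lower bounds, put $\alpha=\pi/\nu$ and fix an integer $u$ with $1\leq u<\nu$. In Proposition 1 take $z_t=e^{\mathrm i(2t-u+1)\alpha}$. Let $\lambda_t=1/K$ for $t<u$ and $\lambda_t=1$ otherwise, and let $\mu_t$ be proportional to $1/\lambda_t$. The nodes are equally spaced and $\mu_t\lambda_t$ is constant. So (10) holds, with the factor

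$$\rho^{(u)}=\frac{K-1}{\nu+(K-1)u}\;\frac{\sin u\alpha}{\sin\alpha} \tag{16}$$

The matrix $B$ of this run is symmetric. Replace $K$ by a slightly smaller number, scale the eigenvalues into $(1/K,1)$, and apply Proposition 2(b). Passing to the limit gives $\rho_*\geq\rho^{(u)}$. The choice $u=1$ proves (a).

It remains to find $u$ with $\rho^{(u)}\geq\cos\theta$, where $\theta=\theta_K$. Write $\psi=u\alpha$. By (9), the required inequality is

$$\frac\alpha{\sin\alpha}\sin\psi-\psi\cos\theta\geq\sin\theta-\theta\cos\theta \tag{17}$$

If $\theta\leq\alpha$, take $u=1$. The left side is then $\alpha(1-\cos\theta)\geq\theta-\theta\cos\theta$, and (17) follows.

If $\theta>\alpha$, let $u$ be an integer nearest to $\theta/\alpha$. Then $\alpha\leq\psi\leq\pi/2$ and $|\psi-\theta|\leq\alpha/2$. For $x$ between $\psi$ and $\theta$ we have $\sin x\leq(1+|x-\psi|/\alpha)\sin\psi$. Hence

$$(\sin\theta-\theta\cos\theta)-(\sin\psi-\psi\cos\theta)=\int_\psi^\theta(x-\psi)\sin x\,\mathrm dx\leq\Big(\frac18+\frac1{24}\Big)\alpha^2\sin\psi$$

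Since $\alpha/\sin\alpha\geq1+\alpha^2/6$, this proves (17). ∎

For $m=1$ and $k=0$, part (a) is the Kantorovich factor $(\kappa-1)/(\kappa+1)$. Within the range of part (a), each retained block adds exactly one to the denominator.

**Corollary 4.1.** *In the setting of Theorem 4.2, as $K\to\infty$, uniformly for $\nu\geq(6K)^{1/3}$,*

$$6^{1/3}-o(1)\leq K^{2/3}(1-\rho_*)\leq\tfrac12(3\pi)^{2/3}+o(1)$$

*The upper inequality holds for every $\nu$.*

*Proof*

Use Theorem 2.4(a) with $M=\lfloor(6K)^{1/3}\rfloor$, and Theorem 4.2(b) with $\theta_K^3\sim3\pi/K$. ∎

The two constants are about 1.82 and 2.23. For fixed $m$ and $k\approx\sqrt\kappa$, the continued method thus needs order $\kappa^{2/3}$ matrix–vector products per digit from its worst start. The restarted method Odir$(m+k)$ stores as many Krylov vectors, and by the Chebyshev bound it needs only order $\sqrt\kappa$.

*Remark 3*

For $m\geq2$, Theorem 4.2 also holds for symmetric matrices with eigenvalues in $[-\kappa,-1]\cup[1,\kappa]$, provided that $K$ is formed from $\kappa^2$ and $\lfloor m/2\rfloor$. For the upper bounds, use a polynomial in $A^2$. For the lower bounds, replace a definite example $A_0$ by

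$$\begin{bmatrix}0&A_0^{1/2}\\A_0^{1/2}&0\end{bmatrix}$$

and place the residuals in the first block. The odd powers then contribute only directions in the second block. For fixed $m$, the limiting exponent becomes $4/3$.

## 5. THE STANDARD START

The bounds of Section 2 hold in particular for the standard start. To see how nearly they are attained, we describe the standard run for $m=1$ in dimension $\nu$.

**Proposition 3.** *Let $B$ be definite of order $\nu$, and let the minimal polynomial of $r_0$ have degree $\nu$. Run COdir$(1,\nu-2)$ from the standard start.*

(a) *The vectors $r_0,\ldots,r_{\nu-1}$ are non-zero and are the residuals of the full method.*

(b) *Put $v_a=r_a$ for $0\leq a<\nu$, and $v_{a+\nu}=B^{-\mathrm T}Bv_a$ for $a\geq0$. As long as $r_a\neq0$, the vector $r_{a+1}$ is the orthogonal projection of $r_a$ onto the line through $v_{a+1}$.*

(c) *If $B$ is symmetric, then $r_{a+\nu}=\sigma^2r_a$ for all $a\geq0$, where $\sigma=\|r_{\nu-1}\|/\|r_0\|>0$.*

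*Proof*

For $a<\nu$ we have $r_a=p_a(B)r_0$, with $p_a(0)=1$ and $\deg p_a\leq a$. Hence $r_a\neq0$. We claim that

$$(v_a,Bv_b)=0\qquad(0<a-b<\nu)$$

For $a<\nu$ this is (5). The remaining cases follow by induction from $(v_{a+\nu},Bv_b)=(v_b,Bv_a)$.

For any $\nu$ consecutive indices, the matrix $[(v_a,Bv_b)]$ is thus triangular with positive diagonal. So any $\nu$ consecutive $v_a$ are independent. In particular $r_0,\ldots,r_a$ span the Krylov space of dimension $a+1$ for $a<\nu$, which proves (a).

Statement (b) follows from (5) for $a<\nu-1$. For $a\geq\nu-1$, the search space is by induction the span of $Bv_a,\ldots,Bv_{a+2-\nu}$. This is the orthogonal complement of $v_{a+1}$.

For symmetric $B$ we have $v_{a+\nu}=v_a$. By (a), $(r_{\nu-1},r_0)=\|r_{\nu-1}\|^2$. Hence $r_\nu=\sigma^2r_0$, and the same projections then repeat. ∎

*Remark 4*

For $A=\operatorname{diag}(1,2,3)$ and $r_0=(1,1,1)^{\mathrm T}$, the method COdir$(1,1)$ gives

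$$r_1=\tfrac17(4,1,-2)^{\mathrm T},\qquad r_2=\tfrac1{19}(3,-3,1)^{\mathrm T},\qquad r_3=\tfrac1{57}r_0$$

The full method has $r_3=0$. Thus Corollary 4.1 of Reference [1] fails for Algorithm 2 of that paper. The equivalence does hold if each new block is orthogonalized against the previously *orthogonalized* blocks. That is the $s$-step Orthomin method [6], which stores a second set of vectors.

**Theorem 5.1.** *For the class of Theorem 4.2, define $\rho_\circ$ like $\rho_*$, but with standard starts only. Then*

$$T_{m+k}(\xi)^{-2/\nu}\leq\rho_\circ\leq\rho_*$$

*In particular, for fixed $m$ and $k$, as $\kappa\to\infty$,*

$$1-o(1)\leq\frac{\kappa\,(1-\rho_\circ)}{m(2m+k)}\leq4+o(1)$$

*Proof*

We use the classical extremal example for the Chebyshev bound [18]. Let $1<K'<K$, and take an interval inside $(1/K,1)$ whose endpoints have ratio $K'$. Let $p$ be its Chebyshev polynomial of degree $\nu-1$, normalized by $p(0)=1$. At the extreme points $y_0<\cdots<y_{\nu-1}$,

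$$p(y_t)=(-1)^t\sigma,\qquad\sigma=1\Big/T_{\nu-1}\Big(\frac{K'+1}{K'-1}\Big)$$

Let $B=\operatorname{diag}(y_t)$, and let the squared components of $r_0$ be $1/(y_t\prod_{i\neq t}|y_t-y_i|)$. By divided differences, $p(B)r_0$ is orthogonal to $Br_0,\ldots,B^{\nu-1}r_0$. It is therefore $r_{\nu-1}$, and its norm is $\sigma\|r_0\|$.

Propositions 3(c) and 2(b) give $\rho_\circ\geq\sigma^{2/\nu}$. Let $K'\to K$, and use $(K+1)/(K-1)=T_m(\xi)$ and $T_{\nu-1}\circ T_m=T_{m+k}$. This proves the first assertion. The second follows from $T_N(\xi)=1+2N^2/\kappa+O(\kappa^{-2})$ and Theorem 4.2(a). ∎

Bounds such as (3) and (7) apply from any point of a run. We finally show that the standard start does not permit better bounds of this kind than (16) allows, if they are to withstand small perturbations of the matrix. Let $\hat\rho=\max_u\rho^{(u)}$. We have seen that $\hat\rho\geq\cos\theta_K$, and that $\hat\rho=\rho_*$ in the range of Theorem 4.2(a).

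**Theorem 5.2.** *Let $\kappa>1$, $L\geq1$ and $0<\eta<1$. There is a real matrix $A$, within distance $\eta$ of a symmetric matrix with eigenvalues in $[1,\kappa]$, for which some run of COdir$(m,k)$ from the standard start satisfies*

$$\|r_{l+L}\|\geq(1-\eta)\hat\rho^{\,L}\|r_l\|>0$$

*at some index $l$.*

*Proof*

Take the symmetric matrix $B$ and the run that lead to (16), with the best $u$. As before, decrease $K$ slightly and scale the eigenvalues into $(1/K,1)$. The first $\nu$ residuals $y_0,\ldots,y_{\nu-1}$ of this run are $B$-orthogonal, and their lines repeat with period $\nu$. The cosines of the angles between consecutive lines are as close to $\hat\rho$ as we wish.

Choose a symmetric $B'$ close to $B$ with distinct eigenvalues. The vectors $y_a'=(B')^{-1/2}B^{1/2}y_a$ are $B'$-orthogonal and close to the $y_a$. Let $r_0$ be cyclic for $B'$. The first $\nu$ residuals of its standard run form another $B'$-orthogonal basis.

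There is a $B'$-orthogonal map that takes the lines of this basis, in order, to the lines of the $y_a'$. By changing one sign we may give it determinant one. It then equals $e^Y$ for a matrix $Y$ with $B'Y$ skew-symmetric.

The matrix $B_\tau=B'(I+\tau Y)$ is definite, and

$$B_\tau^{-\mathrm T}B_\tau=(I-\tau Y)^{-1}(I+\tau Y)$$

For small $\tau$, let $v_a(\tau)$ be the vectors of Proposition 3 for $B_\tau$ and $r_0$. Each product $(v_a(\tau),v_{a+1}(\tau))$ is a rational function of $\tau$, and it is non-zero at $\tau=0$ by Proposition 3(c). For each large integer $t$ we can therefore choose $\tau_t$ with $|\tau_t-1/(2t)|<t^{-2}$ such that none of these products vanishes for $a<t\nu+L$.

By Proposition 3(b), the standard run for $B_{\tau_t}$ does not terminate in $t\nu+L$ steps. Its successive norm ratios are the cosines of the angles between the lines of $v_a(\tau_t)$ and $v_{a+1}(\tau_t)$.

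As $t\to\infty$,

$$B_{\tau_t}\to B',\qquad(B_{\tau_t}^{-\mathrm T}B_{\tau_t})^t\to e^Y$$

Hence, for $0\leq a\leq L$, the line of $v_{t\nu+a}(\tau_t)$ tends to the line of $y'_{a\bmod\nu}$. With $l=t\nu$, the ratio $\|r_{l+L}\|/\|r_l\|$ can thus be made arbitrarily close to $\hat\rho^{\,L}$. Proposition 2(b) transfers the run to block length $m$. The resulting matrices converge to a symmetric matrix with eigenvalues in $(1,\kappa)$. ∎

## 6. SUMMARY

The blocks retained by COdir$(m,k)$ do improve on Odir$(m)$. When an admissible polynomial in $A$ is definite, the first block reduces the worst-case number of cycles per digit from order $\kappa^2$ to order $\kappa$. Further blocks help according to (4), until their number reaches about $\kappa^{1/(2+\gamma)}$. For symmetric positive definite matrices, Theorem 4.2 gives the exact worst-case factor over all starts for moderate storage, and its limit for unlimited storage.

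Two questions remain open. The first is the exact symmetric factor outside the range of Theorem 4.2(a). The second is whether the second term of (4) also governs the asymptotic factor from the standard start. For that start we have proved the $\kappa^{2/3}$ barrier only over arbitrarily long finite stretches, and only for nearly symmetric matrices.
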